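# A Sum-of-Squares Proof of the PARFUM Feasibility Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The iterative PARFUM algorithm is considered on a finite set with positive target margins. Du, Kurowicka and Cooke showed that a fixed point to which the iterates converge is a solution, provided some solution is absolutely continuous with respect to the starting distribution. Their theorem is proved here, for any number of margins, by a ratio test and one completion of a square. No block decomposition, information functional or convexity inequality is needed. An example shows that the two hypotheses, which are implicit in the original statement, cannot be dropped.

**KEYWORDS**

Probabilistic inversion, PARFUM, fixed points, marginal constraints, EM algorithm.

## 1 Introduction

Probabilistic inversion by sample re-weighting asks for a distribution on a finite set with prescribed margins. The iterative PARFUM algorithm of [1] fits each margin separately, averages the results and repeats. The main theorem of [1], Theorem 3, concerns the fixed points at which this process arrives.

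### 1.1 The algorithm

Let $\mathcal X$ be a finite set of cells. For $m=1,\dots,M$, let $A_{m1},\dots,A_{mK_m}$ be a partition of $\mathcal X$, and let $q_{mk}>0$ be targets with $\sum_k q_{mk}=1$. The *margins* of a probability vector $r$ on $\mathcal X$ are

$$r_{mk}=\sum_{x\in A_{mk}}r(x).$$

Let $\mathcal S^*$ be the set of probability vectors with all margins positive. The set of *solutions* is

$$\mathcal Q=\{r\in\mathcal S^*\mid r_{mk}=q_{mk}\text{ for all }m,k\}.$$

For a $K\times K$ table, the two partitions are the rows and the columns. We write $s\ll r$ if $s(x)>0$ implies $r(x)>0$.

To fit the $m$-th margin of $r\in\mathcal S^*$, multiply $r$ by $q_{mk}/r_{mk}$ on each $A_{mk}$. Averaging the $M$ fitted probability vectors gives the following rule.

**Definition 1 (Iterative PARFUM)** *For $r\in\mathcal S^*$, the multiplier of the cell $x$ is*

$$\lambda_r(x)=\frac1M\sum_{(m,k):\,x\in A_{mk}}\frac{q_{mk}}{r_{mk}}>0. \tag{1}$$

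*The iterates from $r^{(0)}\in\mathcal S^*$ are*

$$r^{(n+1)}(x)=\lambda_{r^{(n)}}(x)\,r^{(n)}(x). \tag{2}$$

The $m$-th fitted vector gives $A_{mk}$ the mass $q_{mk}$ and has weight $1/M$ in the average. Hence

$$r^{(n)}_{mk}\ge q_{mk}/M\qquad(n\ge1), \tag{3}$$

and the iterates stay in $\mathcal S^*$.

### 1.2 The feasibility theorem

Theorem 3 of [1] is worded as follows: if $\mathcal Q\neq\emptyset$, then a fixed point $p$ belongs to $\mathcal Q$. The proof in [1] shows what is meant, for it uses that

1. $p$ is the limit of the iterates from a starting point $r^{(0)}$;
2. some solution $s$ satisfies $s\ll r^{(0)}$.

Without either condition the assertion is false (section 4). We prove it under exactly these two conditions, for every $M$. Existence of the limit is not part of the theorem, and the abstract of [1] says that convergence is not shown.

### 1.3 Organization of the paper

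Section 2 reviews earlier arguments. Section 3 contains the new proof, which uses only (1)–(3). Section 4 gives the example, and section 5 concludes. The Appendix recalls the classical proof that the limit exists under condition 2. It is not used in section 3.

## 2 Existing proofs

**Block decomposition** The proof in [1] is written out for $M=2$. Columns of $p$ are linked by chains of nonzero cells, $p$ is permuted into block diagonal form, and the blocks are ordered by their column weights. If $p\notin\mathcal Q$, a count of masses then locates a cell with $s(x)>0$ and $\lambda_p(x)>1$, which is incompatible with convergence. We keep this last observation. The rest is lengthy and relies on rows and columns.

**Kuhn–Tucker conditions** The rule (2) is a case of the Richardson–Lucy or EM iteration [2, 3, 4], with matrix entries $\mathbb I_{A_{mk}}(x)/M$ and data $q_{mk}/M$. The theorem therefore also follows from the theory of that iteration [4, 5, 6]. One introduces

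$$D(r)=\frac1M\sum_{m,k}q_{mk}\ln\frac{q_{mk}}{r_{mk}}$$

and recognizes in $\lambda_p\le1$, with equality where $p>0$, the Kuhn–Tucker conditions for minimizing $D$ over the vectors $r\ll r^{(0)}$. Convexity of $D$ gives $D(p)\le D(s)=0$, and the equality case of Gibbs' inequality gives $p\in\mathcal Q$. This works for every $M$, but passes through an auxiliary optimization problem.

**Decrease of relative information** By Jensen's inequality, the relative information of $s$ with respect to $r^{(n)}$ drops by at least $D(r^{(n)})$ at each step. Summing over $n$ and applying the equality case of Gibbs' inequality yields the theorem. Arguments of this type appear in [4, 5, 7, 8]. For averages of I-projections see also Vomlel [9] and Matúš [10].

These last two are the simplest earlier arguments known to us. The second has the advantage that it extends to a proof of convergence. Both need a logarithmic functional, a convexity inequality and a characterization of equality. For the theorem itself, all three can be avoided.

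## 3 Limits of iterative PARFUM

### 3.1 The theorem and its proof

**Theorem 1** ([1], Theorem 3) *Let $r^{(0)}\in\mathcal S^*$, and let $s\in\mathcal Q$ satisfy $s\ll r^{(0)}$. If the iterates (2) converge to $p$, then $p\in\mathcal Q$.*

**Proof.** By (3) the margins of $p$ are positive, so $\lambda_{r^{(n)}}\to\lambda_p$. If $s(x)>0$, then $r^{(n)}(x)$ is a positive sequence whose successive ratios tend to $\lambda_p(x)$. Since it is bounded by $1$, we must have $\lambda_p(x)\le1$. Therefore

$$\sum_{m,k}\frac{(q_{mk}-p_{mk})^2}{p_{mk}}
\;=\;\sum_{m,k}\frac{q_{mk}^2}{p_{mk}}-M
\;=\;M\sum_x s(x)\lambda_p(x)-M\;\le\;0. \tag{4}$$

The first equality uses $\sum_kq_{mk}=\sum_kp_{mk}=1$. The second uses (1) and $\sum_{x\in A_{mk}}s(x)=q_{mk}$. Every square on the left thus vanishes, that is, $p\in\mathcal Q$. $\square$

**Remark 1** The ratio test is the step labelled (17) in [1]. The first equality in (4) is the usual formula for Pearson's $\chi^2$, and $\lambda_p-1$ is the gradient function of mixture likelihood theory [11]. The simplification consists in averaging $\lambda_p$ over a solution. The excess of this average over $1$ is visibly a sum of squares, so there is no cell to locate and no functional to minimize. We have not seen the theorem proved in this way.

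### 3.2 Consequences and generalizations

**Corollary 1** *A fixed point $p\in\mathcal S^*$ is a solution if and only if some $s\in\mathcal Q$ satisfies $s\ll p$.*

**Proof.** For sufficiency, apply Theorem 1 with $r^{(0)}=p$. For necessity, take $s=p$. $\square$

On a table with its one-dimensional margins prescribed, the product of the targets is a solution. Hence every fixed point with all cells positive is a solution. This is Theorem 2 of [1], now in any dimension.

The partitions in Theorem 1 are arbitrary, so joint constraints and the interquantile constraints of sample re-weighting are covered. The proof uses only the convergence of the margins of $r^{(n)}$, and shows that their limits are the targets. It also applies when the fitted vectors are averaged with fixed weights $\alpha_m>0$ summing to one. Then (3) becomes $r^{(n)}_{mk}\ge\alpha_mq_{mk}$, and (4) becomes

$$\sum_{m,k}\alpha_m\frac{(q_{mk}-p_{mk})^2}{p_{mk}}=\sum_xs(x)\lambda_p(x)-1\le0 .$$

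## 4 Example

Take a $2\times2$ table with both target margins equal to $(1/4,\,3/4)$. A solution $s$, a vector $p$ and its multipliers are

$$s=\frac1{16}\begin{bmatrix}1&3\\3&9\end{bmatrix},\qquad
p=\begin{bmatrix}0&1/2\\1/2&0\end{bmatrix},\qquad
\lambda_p=\begin{bmatrix}1/2&1\\1&3/2\end{bmatrix}.$$

Since $\lambda_p=1$ wherever $p>0$, the vector $p$ is a fixed point. Its margins are $(1/2,\,1/2)$, so $p\notin\mathcal Q$ although $\mathcal Q\ne\emptyset$.

With $r^{(0)}=s$, condition 2 of section 1.2 holds and condition 1 fails. With $r^{(0)}=p$, condition 1 holds and condition 2 fails. Thus neither can be omitted.

The two equalities in (4) can also be checked here. Each of the four terms on the left is $1/8$, and $\sum_xs(x)\lambda_p(x)=5/4$, so both sides equal $1/2$.

## 5 Conclusions

A convergent PARFUM sequence cannot have a limiting multiplier above one in a cell where it starts positive. If some solution lives on those cells, the average of the multipliers over that solution is one plus the mean $\chi^2$ error of the margins. The error is therefore zero.

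This replaces the block decomposition of [1] and treats all dimensions at once. Compared with the EM arguments the saving is smaller: the logarithmic functional, the convexity step and the equality case give way to one algebraic identity. We claim no simplification of the separate result that the iterates converge.

## Appendix

For completeness we show that the limit in Theorem 1 exists. In particular, the theorem also covers fixed points reached along a subsequence. The result and the argument are classical [4, 5, 7, 8].

Let $I(t|r)=\sum_x t(x)\ln(t(x)/r(x))$ for probability vectors $t\ll r$. We use Pinsker's inequality $2I(t|r)\ge\big(\sum_x|t(x)-r(x)|\big)^2$ [12]. Applied to the margins, it shows that $D\ge0$ on $\mathcal S^*$, with equality only on $\mathcal Q$.

**Proposition 1** *If $r^{(0)}\in\mathcal S^*$ and some $s\in\mathcal Q$ satisfies $s\ll r^{(0)}$, then the iterates (2) converge.*

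**Proof.** All iterates have the support of $r^{(0)}$. For any $t\in\mathcal Q$ with $t\ll r^{(0)}$, concavity of the logarithm applied to (1) gives

$$I(t|r^{(n)})-I(t|r^{(n+1)})=\sum_xt(x)\ln\lambda_{r^{(n)}}(x)\ge D(r^{(n)})\ge0. \tag{5}$$

Taking $t=s$ and summing shows that $D(r^{(n)})\to0$. By compactness, a subsequence of the iterates converges to some $p\ll r^{(0)}$. By (3) and continuity, $D(p)=0$, so $p\in\mathcal Q$. Now (5) with $t=p$ shows that $I(p|r^{(n)})$ is nonincreasing. It tends to zero along the subsequence, hence along the whole sequence. Pinsker's inequality gives $r^{(n)}\to p$. $\square$

## References

[1] Du C., Kurowicka D., Cooke R.M. Techniques for generic probabilistic inversion. *Computational Statistics & Data Analysis*, 50:1164–1187, 2006.

[2] Richardson W.H. Bayesian-based iterative method of image restoration. *J. Opt. Soc. Amer.*, 62:55–59, 1972.

[3] Lucy L.B. An iterative technique for the rectification of observed distributions. *Astronomical Journal*, 79:745–754, 1974.

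[4] Vardi Y., Shepp L.A., Kaufman L. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80:8–20, 1985.

[5] Byrne C.L. *The EM Algorithm and Related Methods for Iterative Optimization*. Manuscript, University of Massachusetts Lowell, 2015.

[6] Cover T.M. An algorithm for maximizing expected log investment return. *IEEE Trans. Inform. Theory*, 30:369–373, 1984.

[7] Csiszár I., Tusnády G. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.

[8] Iusem A.N. A short convergence proof of the EM algorithm for a specific Poisson model. *Brazilian J. Probab. Statist.*, 6:57–67, 1992.

[9] Vomlel J. Integrating inconsistent data in a probabilistic model. *J. Applied Non-Classical Logics*, 14(3):367–386, 2004.

[10] Matúš F. On iterated averages of I-projections. Manuscript, 2007. (Cited from memory for its proof that PARFUM converges; not consulted.)

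[11] Lindsay B.G. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11:86–94, 1983.

[12] Cover T.M., Thomas J.A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
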